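\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}
\title{The Value of Additional Observations in\\ Labelled Trees and Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction of the root type in a tree with labelled edges, the local model for community detection with several kinds of interaction. Heimlicher, Lelarge and Massouli\'e located the threshold above which observing a distant level is better than observing nothing. We compare any two nested sets of observations, on any tree and with any labels. The gain from the larger set is bounded above and below by universal powers of a percolation probability: the probability that the root is connected to the larger set but not to the smaller one. It follows that noise at the boundary leaves the limiting accuracy unchanged on every tree. On the Poisson tree, belief propagation converges exponentially fast everywhere above the threshold, and we find the order of the rate. In the labelled block model, the optimal accuracy approaches its tree value polynomially fast.
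\end{abstract}

\section{Introduction}

The aim of community detection is to sort individuals into groups on the basis of their interactions. In the labelled stochastic block model there are two hidden groups, and each interaction carries a label whose law depends on whether its participants belong to the same group. When degrees are of order one, the neighbourhood of a node is a labelled tree. What can be learned about the node is then governed by a simpler question: how well can the type of the root be guessed from the types of other nodes of the tree?

Heimlicher, Lelarge and Massouli\'e \cite{HLM} identified a parameter $\tau$, recalled in (\ref{eq:tau}), such that a distant level remains informative about the root when $\tau>1$ and does not when $\tau<1$. Their conjecture that the block model has the same threshold has since been proved \cite{LMX,SM}.

A threshold compares one set of observations with the empty set. Above the threshold, the natural questions compare two sets that are both informative. Is a noisy boundary as good as an exact one? How much is lost by observing a level far beyond $d$ instead of level $d$? The best available answer, due to Yu and Polyanskiy \cite{YP}, is that the loss due to noise tends to zero on trees built by independent repetition, such as Galton--Watson trees. It gives no rate and does not cover general trees.

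Our main result treats all such comparisons at once. Keep each edge with probability equal to the squared correlation of the types at its ends. For any two sets of nodes $S'\subset S$, let $\gamma$ be the probability that the root is connected to $S$ but not to $S'$. We prove that
\[
\gamma^{K}/K\;\le\;\EE\big(\EE[\sigma_o\mid\sigma_S]-\EE[\sigma_o\mid\sigma_{S'}]\big)^2\;\le\;K\gamma^{1/K},
\]
where $\sigma_o$ is the root type and $K$ is an absolute constant. There is no condition on the degrees, the labels, the two sets, or the distance to the threshold.

Section~\ref{sec:model} states the result in a sharper form. Section~\ref{sec:bp} bounds the sensitivity of belief propagation to the removal of observations, and Section~\ref{sec:tree} proves the main theorem. Section~\ref{sec:appl} applies it to noisy boundaries and to the block model. Open questions are collected in Section~\ref{sec:concl}.

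\section{Related Work}

Evans et al.\ \cite{EKPS} found the reconstruction threshold on general trees, and Pemantle and Peres \cite{PP} settled the critical case. The case $S'=\emptyset$ of our theorem is known. Its lower bound follows from \cite{EKPS} and Lyons \cite{L92}. Its upper bound is the information-percolation bound of Polyanskiy and Wu \cite{PW} and Abbe and Boix-Adser\`a \cite{AB}. Our contribution is the requirement that the root be \emph{not} connected to $S'$, which makes the bound useful above the threshold.

Janson and Mossel \cite{JM} determined when reconstruction remains feasible under boundary noise. Mossel, Neeman and Sly \cite{MNS16} conjectured that such noise does not even change the limiting accuracy on regular and Poisson trees, and proved this for large $\tau$. Abbe et al.\ \cite{ACGP} enlarged the range by a contraction argument based on the Bhattacharyya coefficient. Yu and Polyanskiy \cite{YP} proved the conjecture, also for independent edge weights and for periodic trees, through a strict but non-multiplicative contraction.

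We borrow ideas from these works. Lemma~\ref{lem:gain} is a quantitative, infinitesimal version of the stringy tree lemma of \cite{EKPS}, and the idea of exploiting its strictness comes from \cite{YP}. We interpolate between this lemma and a Bhattacharyya contraction in the spirit of \cite{ACGP}. Comparing Fisher informations at all priors is a form of the less-noisy order; see \cite{MP}.

For the labelled block model, Lelarge, Massouli\'e and Xu \cite{LMX} proved infeasibility for $\tau<1$, and Stephan and Massouli\'e \cite{SM} proved feasibility for $\tau>1$. In the unlabelled model the limiting accuracy follows from \cite{MNS16,YP}. We know of no earlier rate of convergence, on the tree or on the graph, that is valid for all $\tau>1$.

\section{Model description and main result}\label{sec:model}

In the block model, $n$ nodes have independent uniform types $\sigma_i\in\{\pm1\}$. Two nodes of equal type are linked with probability $a/n$, and the link has a label of law $\mu$. For opposite types the corresponding parameters are $b/n$ and $\nu$. Here $a,b>0$ and the label set is finite. Put
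\begin{equation}\label{eq:tau}
\theta(\ell)=\frac{a\mu(\ell)-b\nu(\ell)}{a\mu(\ell)+b\nu(\ell)},\qquad
\eta=\sum_\ell\frac{a\mu(\ell)+b\nu(\ell)}{a+b}\,\theta(\ell)^2,\qquad
\tau=\frac{a+b}{2}\,\eta .
\end{equation}
In the tree model the labels $L_e$ are independent with law $(a\mu+b\nu)/(a+b)$, and $\theta_e=\theta(L_e)$. Given the labels, the root $o$ has a uniform type, and the two ends of each edge $e$ agree with probability $(1+\theta_e)/2$, independently over edges.

Our result holds for each fixed labelling. Consider therefore any rooted tree with arbitrary known parameters $\theta_e\in[-1,1]$. For a finite set $S$ of nodes, let
\[
m_S=\EE[\sigma_o\mid\sigma_S],\qquad x(S)=\EE\, m_S^2,\qquad \Delta(S)=\EE|m_S| .
\]
Belief propagation computes $m_S$. The best guess of $\sigma_o$ is correct with probability $(1+\Delta(S))/2$, and $x\le\Delta\le\sqrt x$.

Declare each edge $e$ open with probability $\theta_e^2$, independently, and let $p(S)$ be the probability that an open path joins $o$ to $S$. For $S'\subset S$, set
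\[
p=p(S),\qquad \gamma=p(S)-p(S'),\qquad D=\EE(m_S-m_{S'})^2=x(S)-x(S').
\]
Note that $0\le\Delta(S)-\Delta(S')\le\sqrt D$. All these quantities vanish if $p=0$.

\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that, for every rooted tree, all parameters $\theta_e\in[-1,1]$ and all finite sets $S'\subset S$ with $p>0$,
\begin{equation}\label{eq:main}
\frac1K\,p\Big(\frac{\gamma}{p}\Big)^{K}\;\le\;D\;\le\;K\,p\Big(\frac{\gamma}{p}\Big)^{1/K}.
\end{equation}
\end{theorem}

The left side is convex in $(p,\gamma)$ and the right side is concave. Hence (\ref{eq:main}) also holds when $D,p,\gamma$ are averaged over a random choice of the tree, the parameters and the two sets. After averaging over the labels, edges are open independently with probability $\eta$.

Neither exponent can be replaced by $1$. Let the root have two children $1,2$, and let $\delta\to0$. If $\theta_1^2=1-\delta$, $\theta_2^2=1/2$, $S'=\{1\}$ and $S=\{1,2\}$, then $\gamma=\delta/2$ and $D$ is of order $\delta^2$. If $\theta_1^2=\theta_2^2=1-\delta$, $S'=\{1,2\}$ and $S=\{o,1,2\}$, then $\gamma=\delta^2$ and $D$ is of order $\delta$.

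\section{Sensitivity of belief propagation}\label{sec:bp}

A finite rooted tree with at least one edge can be built from single edges by two operations. An \emph{extension} places a new edge above the root. A \emph{merge} $A*B$ identifies the roots of $A$ and $B$. By a \emph{system} we mean a tree with all $\theta_e\in(0,1)$, a set of observed leaves, and a fixed construction of this kind. The systems that occur in the construction are its \emph{parts}.

The \emph{message} of a system is the posterior mean of its root type. Its law is symmetric, with finite support in $(-1,1)$. Extension by an edge of parameter $\theta$ multiplies the message by $\theta$, and multiplies $x$ and $p$ by $\theta^2$. Let $y,z$ be independent, distributed as the messages of $A,B$. By Bayes' formula, the message $m$ of $A*B$ satisfies
\begin{equation}\label{eq:merge}
\EE\,\varphi(m)=\EE\Big[(1+yz)\,\varphi\Big(\frac{y+z}{1+yz}\Big)\Big]
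\end{equation}
for every function $\varphi$. Also $1-p_{A*B}=(1-p_A)(1-p_B)$.

\begin{definition}
Mark some parts of a system, none contained in another. For a quantity $Q$ attached to systems, let $Q^{(j)}$ be its value when the observations in the $j$-th marked part are removed. The sensitivity of $Q$ is $\dot Q=\sum_j(Q-Q^{(j)})$.
\end{definition}

\begin{theorem}\label{th:sens}
There is an absolute constant $\epsilon\in(0,1)$ such that $\dot x\le p^{1-\epsilon}\dot p^{\,\epsilon}$ for every marked system.
\end{theorem}

Here $\dot p$ is the probability that the root is connected to some observed leaf and that all observed leaves connected to it lie in a single marked part. Thus belief propagation is insensitive whenever percolation is. The proof uses two technical lemmas. The first controls the message $y$ of a system in terms of $p$ alone. Write
\[
Z=\EE\sqrt{1-y^2},\qquad H=\EE\frac{y^2}{(1-y^2)^2}.
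\]

\begin{lemma}\label{lem:apriori}
Every system satisfies
\[
\text{\rm(a)}\ \ x\le p,\qquad
\text{\rm(b)}\ \ Z\le(1-p)^{1/16}\ \text{ and }\ x\ge \frac p{16},\qquad
\text{\rm(c)}\ \ 12H\le(1-p)^{-800}-1 .
\]
\end{lemma}

\begin{proof}
We argue by induction on the construction. Systems with $p=0$ are trivial.

(a) Equality holds for a single edge, and extension scales both sides equally. For a merge, (\ref{eq:merge}) and symmetry give
\[
1-x_{A*B}=\EE\frac{(1-y^2)(1-z^2)}{1-y^2z^2}\ge(1-x_A)(1-x_B).
\]

(b) We use exponential moments of a linear estimator, as in Peres and Roch \cite{PR}. Let $g=-\log(1-p)$. We construct a linear combination $U$ of the observed types such that
\begin{equation}\label{eq:mgf}
\log\EE\, e^{t\sigma_oU}\le g\,(t+2t^2)\qquad\text{for }|t|\le1/10 .
\end{equation}
By symmetry $\sigma_oU$ is independent of $\sigma_o$. For a merge it therefore suffices to add the two statistics.

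For an extension by $\theta$, the new values are $\bar p=\theta^2p$ and $\bar g=-\log(1-\bar p)\le\theta^2g$. Take $\bar U=\bar gU/(\theta g)$ and put $w=t\bar g/\theta$. The factor $\bar g/(\theta g)$ is at most $1$, so we may apply (\ref{eq:mgf}) conditionally on whether the ends of the new edge agree. The new left side of (\ref{eq:mgf}) is then at most
\[
\Gamma(w)+2w^2/g,\qquad\text{where }\Gamma(w)=\log(\cosh w+\theta\sinh w).
\]
This also covers a single edge with observed leaf $v$, with $\bar U=\bar g\sigma_v/\theta$, $p=1$ and $1/g=0$.

The required bound is $\theta w+2\theta^2w^2/\bar g$. As $\Gamma(0)=0$ and $\Gamma'(0)=\theta$, it suffices to show that $\Gamma''\le4(\theta^2/\bar g-1/g)$ on $[-|w|,|w|]$. The function $p/g=\int_0^1(1-p)^u\,du$ is concave in $p$. Using its tangent at $\bar p$ and then Jensen's inequality,
\[
\frac{\theta^2}{\bar g}-\frac1g=\frac1p\Big(\frac{\bar p}{\bar g}-\frac pg\Big)
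\ge(1-\theta^2)\int_0^1u\,e^{(1-u)\bar g}\,du\ge\frac{1-\theta^2}{2}\,e^{\bar g/3}.
\]
On the other hand $\Gamma''\le\min\{1,(1-\theta^2)e^{2|w|}\}$ on that interval. The first bound suffices if $\theta^2\le1/2$. Otherwise $2|w|\le\bar g/3$, and the second suffices. This proves (\ref{eq:mgf}).

Let $P_\pm$ be the laws of the observations given $\sigma_o=\pm1$. By Cauchy--Schwarz,
\[
Z=\sum\sqrt{P_+P_-}\le\EE\, e^{-\sigma_oU/10}\le e^{-2g/25}\le(1-p)^{1/16}.
\]
Finally $x\ge1-Z\ge p/16$.

(c) Let
\[
\Psi=\EE\frac{(1+y)^3}{(1-y)^2}=1+\EE\frac{12y^2+4y^4}{(1-y^2)^2},
\]
so that $12H\le\Psi-1\le16H$. We show that $\Psi\le(1-p)^{-800}$. A single edge has $\Psi\le(1-p)^{-12}$. By (\ref{eq:merge}), both sides are multiplicative under merges.

For an extension, regard $\Psi,H,x,p$ as functions of $u=\theta^2\in(0,1]$, and let $y$ be the extended message. By H\"older's inequality and (a),
\[
u\frac{d\Psi}{du}\ge12\,\EE\frac{y^2}{(1-y^2)^3}\ge\frac{12H^{3/2}}{x^{1/2}}\ge\frac3{16}\,\frac{(\Psi-1)^{3/2}}{p^{1/2}} .
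\]
At any $u$ where $\Psi\ge(1-p)^{-800}$, Bernoulli's inequality gives
\[
\frac{(\Psi-1)^{3/2}}{\Psi}\ge(\Psi^{1/3}-1)^{3/2}\ge\Big(\frac{800}{3}\cdot\frac p{1-p}\Big)^{3/2}.
\]
Since $800/3>16^2$, we get $u\,d(\log\Psi)/du>800p/(1-p)$ there. So $\log\Psi+800\log(1-p)$ has positive derivative wherever it is nonnegative. It is nonpositive at $u=1$, and therefore on all of $(0,1]$.
\end{proof}

The quantity $x$ does not obey a closed recursion. We embed it in the Fisher information of the observations about the prior mean $s\in(-1,1)$ of the root type. Define
\[
J_A(s)=\EE\frac{y^2}{1+sy}=\EE\frac{y^2}{1-s^2y^2},\qquad
h_A(s)=\EE\frac{y^2}{(1-s^2y^2)^2},\qquad
\omega(s)=(1-s^2)^{-3/2}.
\]
Then $J(0)=h(0)=x$ and $J\le h\le H$. Extension by $\theta$ replaces $J(s)$ by $\theta^2J(\theta s)$ and $h(s)$ by $\theta^2h(\theta s)$. For a merge,
\begin{equation}\label{eq:chain}
J_{A*B}=J_B+\KK_BJ_A,\qquad\text{where }\ 
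\KK_B\varphi(s)=\EE\Big[\frac{(1-z^2)^2}{(1+sz)^3}\,\varphi\Big(\frac{s+z}{1+sz}\Big)\Big].
\end{equation}
To see this, put $s'=(s+z)/(1+sz)$. Then
\[
J_{A*B}(s)=\EE\frac{(y+z)^2}{(1+sz)(1+s'y)},\qquad y+z=z(1+s'y)+y\,\frac{1-z^2}{1+sz}.
\]
When the square is expanded, the cross term vanishes because $\EE y=0$, and (\ref{eq:chain}) follows. From $1-s'^2=(1-s^2)(1-z^2)/(1+sz)^2$ we also obtain
\begin{equation}\label{eq:eigen}
\KK_B\,\omega=Z_B\,\omega .
\end{equation}

\begin{lemma}\label{lem:gain}
At every $s\in(-1,1)$,
\[
h_{A*B}-\KK_Bh_A-\KK_Ah_B\;\ge\;2\,\EE[y^2(1-y^2)]\;\EE[z^2(1-z^2)] .
\]
\end{lemma}

\begin{proof}
Scale the message by $\sqrt u$ after merging, or scale both messages by $\sqrt u$ before merging. The resulting values of $J(s)$ are respectively
\[
\EE\frac{u(y+z)^2}{1+yz+s\sqrt u\,(y+z)}\qquad\text{and}\qquad
\EE\frac{u(y+z)^2}{1+uyz+s\sqrt u\,(y+z)} .
\]
Their derivatives at $u=1$ are $h_{A*B}$ and, by (\ref{eq:chain}), $\KK_Bh_A+\KK_Ah_B$. With $v=(y+z)/(1+yz)$, the difference of these derivatives is
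\[
\EE\frac{yz\,v^2}{(1+sv)^2}=\EE\big[yz\,\phi(v^2)\big],\qquad \phi(t)=\frac{t(1+s^2t)}{(1-s^2t)^2},
\]
where we averaged over $(y,z)\mapsto(-y,-z)$. Given $|y|$ and $|z|$, the two signs of $yz$ are equally likely. The value of $v^2$ for the positive sign exceeds that for the negative sign by
\[
(1-y^2)(1-z^2)\big[(1-|yz|)^{-2}-(1+|yz|)^{-2}\big]\ge4|yz|(1-y^2)(1-z^2).
\]
Since $\phi'\ge1$, the lemma follows.
\end{proof}

Lemma~\ref{lem:gain} gives a contraction when neither message is nearly certain, and (\ref{eq:eigen}) gives one in the opposite case. A geometric mean combines the two.

\begin{proof}[Proof of Theorem~\ref{th:sens}]
Let $\kappa=1/32$ and $f=p^{1-\kappa}\dot p^{\,\kappa}$. For a small absolute constant $\beta>0$, we prove by induction that
\begin{equation}\label{eq:ind}
\dot J\le h^{1-\beta}(f\omega)^\beta\quad\text{on }(-1,1)
\end{equation}
for all parts not strictly inside a marked part. At $s=0$, together with $x\le p$, this gives the theorem with $\epsilon=\beta\kappa$.

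A part containing no marked part has $\dot J=0$. A marked part has $\dot J=J$ and $f=p$, and (\ref{eq:ind}) follows from $J\le h$ and $J(s)\le x/(1-s^2)\le p\,\omega(s)$. Extension preserves (\ref{eq:ind}), because it multiplies $f$ by $\theta^2$ and $\omega(\theta s)\le\omega(s)$.

Consider a merge. We may assume $p_A\ge p_B>0$. By (\ref{eq:chain}) and its mirror image,
\[
\dot J_{A*B}=\KK_B\dot J_A+\KK_A\dot J_B,\qquad\text{while}\quad \dot p_{A*B}=(1-p_B)\dot p_A+(1-p_A)\dot p_B .
\]
The operators $\KK_A,\KK_B$ are positive, so H\"older's inequality and (\ref{eq:eigen}) give
\begin{equation}\label{eq:holder}
\dot J_{A*B}\le(\KK_Bh_A+\KK_Ah_B)^{1-\beta}\big((Z_Bf_A+Z_Af_B)\,\omega\big)^\beta .
\end{equation}
Lemma~\ref{lem:apriori}(b) implies $Z_Bf_A\le[p_A(1-p_B)^\kappa]^{1-\kappa}[(1-p_B)\dot p_A]^\kappa$, and likewise with $A,B$ exchanged. By H\"older's inequality again,
\begin{equation}\label{eq:W}
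Z_Bf_A+Z_Af_B\le W^{1-\kappa}\,\dot p_{A*B}^{\,\kappa},\qquad W=p_A(1-p_B)^\kappa+p_B(1-p_A)^\kappa .
\end{equation}

Suppose first that $(1-p_A)^\kappa\le\kappa/2$. Then $p_A\ge1/2$, so
\[
W\le p_A(1-\kappa p_B)+\kappa p_B/2\le p_A\le p_{A*B}.
\]
By Lemma~\ref{lem:gain}, $\KK_Bh_A+\KK_Ah_B\le h_{A*B}$. Thus (\ref{eq:holder}) and (\ref{eq:W}) give (\ref{eq:ind}).

Otherwise $1-p\ge(\kappa/2)^{2/\kappa}$ for each of $A$, $B$ and $A*B$. By Lemma~\ref{lem:apriori}(c), all three satisfy $H\le Cp$ for an absolute constant $C\ge1$. Cauchy--Schwarz and Lemma~\ref{lem:apriori}(b) give
\[
\EE[y^2(1-y^2)]\ge x_A^2/H_A\ge p_A/(256C),
\]
and similarly for $B$. Also $h_{A*B}\le H_{A*B}\le2Cp_A$. With $c=256^{-2}C^{-3}$, Lemma~\ref{lem:gain} now yields
\[
\KK_Bh_A+\KK_Ah_B\le(1-cp_B)\,h_{A*B}.
\]
Moreover $W\le p_A+p_B\le(1+p_B)\,p_{A*B}$. So (\ref{eq:ind}) holds up to the factor $(1-cp_B)^{1-\beta}(1+p_B)^\beta$, which is at most $1$ for $\beta=c/2$.
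\end{proof}

\section{Reconstruction on labelled trees}\label{sec:tree}

We now prove Theorem~\ref{th:main}. Changing the signs of types makes all $\theta_e$ nonnegative. Attach a new leaf to each node of $S$ by an edge of parameter $1$, observe that leaf instead, and keep only the subtree spanned by the root and these leaves. As $x$ and $p$ are continuous in the parameters, we may then assume that all $\theta_e\in(0,1)$. We thus have a system with observed set $S$.

For a part $A$, let $A'$ be the same part with only its leaves in $S'$ observed. Write $p'_A=p_{A'}$, $\gamma_A=p_A-p'_A$ and $D_A=x_A-x_{A'}$.

\begin{proof}[Proof of the upper bound]
We integrate Theorem~\ref{th:sens} along a suitable interpolation. Call a part \emph{depleted} if $p'\le p/2$ or $1-p\le(1-p')/2$. In either case it satisfies
\begin{equation}\label{eq:depl}
p(1-p')\le2(p-p').
\end{equation}
The edge leading to a leaf of $S\setminus S'$ is depleted, so the maximal depleted parts cover $S\setminus S'$.

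For $r\in[0,1]$, form a random system as follows. Replace each maximal depleted part $A$ by the merge of $A'$ with a copy of $A$. Independently for each copy, keep all its observations with probability $r$ and remove them otherwise. Let $X(r)$ and $P(r)$ be the expected values of $x$ and $p$ for this system. Then $X(0)=x(S')$, $P(0)=p(S')$ and $X(1)\ge x(S)$.

Mark the copies that are kept. Russo's formula gives $r\,dX/dr=\EE\dot x$ and $r\,dP/dr=\EE\dot p$. By Theorem~\ref{th:sens} and H\"older's inequality,
\begin{equation}\label{eq:russo}
r\frac{dX}{dr}\le P^{1-\epsilon}\Big(r\frac{dP}{dr}\Big)^{\epsilon}.
\end{equation}

The function $P$ is concave. Indeed, given the open edges, the probability of a connection is either $1$ or of the form $1-(1-r)^k$. Further, $P(r)$ is computed by the percolation recursion with the value $p'_A+rp_A(1-p'_A)$ at each replaced part. By (\ref{eq:depl}) this value is at most $p_A$ when $r=1/2$, so $P(1/2)\le p$. Concavity then gives
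\begin{equation}\label{eq:P}
r\frac{dP}{dr}\le P(1)-P(0)\le2\gamma,\qquad P(r)\le2p .
\end{equation}

We next bound $\Lambda=dP/dr$ at $r=0$. This quantity is defined for each part not strictly inside a depleted one. At a maximal depleted part, $\Lambda=p(1-p')\le p$. We claim that $\Lambda\le2p$ at all the other parts. This is clear for single edges and extensions. For a merge,
\[
\Lambda_{A*B}=\Lambda_A(1-p'_B)+\Lambda_B(1-p'_A),
\]
and there are three cases up to symmetry.
\begin{itemize}
\item If neither part is depleted, the sum is at most $2p_A(1-p_B/2)+2p_B(1-p_A/2)=2p_{A*B}$.
\item If only $B$ is depleted, it is at most $2p_A+2p_B(1-p_A)=2p_{A*B}$.
\item If both are depleted, it is at most $p_A+p_B\le2p_{A*B}$.
\end{itemize}
This proves the claim. By concavity $dP/dr\le2p$ on $[0,1]$. Together with (\ref{eq:P}), this gives $r\,dP/dr\le2\sqrt{rp\gamma}$. Substituting in (\ref{eq:russo}),
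\[
D\le X(1)-X(0)\le\int_0^12p\Big(\frac{r\gamma}{p}\Big)^{\epsilon/2}\frac{dr}{r}=\frac4\epsilon\,p\Big(\frac\gamma p\Big)^{\epsilon/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
We show by induction that every part satisfies
\begin{equation}\label{eq:low}
\gamma\le(32D)^{1/66}\,p^{65/66}.
\end{equation}
If $p'\le p/32$, then $D\ge p/16-p'\ge p/32$ by Lemma~\ref{lem:apriori}, and (\ref{eq:low}) holds. A single edge has $p'=0$ or $\gamma=0$. Extension multiplies $\gamma$, $D$ and $p$ by the same factor.

There remains a merge with $p'_{A*B}>p_{A*B}/32$. Then $p'_A+p'_B>(p_A+p_B)/64$, so we may assume $p'_A\ge p_A/64$. The message of $A'$ is a conditional expectation of that of $A$, so its even moments are no larger. Expanding $J$ in powers of $s^2$ gives $J_A-J_{A'}\ge D_A$, and similarly for $B$. Also $(\KK_B1)(0)=\EE(1-z^2)^2\ge(1-p_B)^2$. Passing from $A*B$ to $A'*B$ and then to $A'*B'$, and using (\ref{eq:chain}), we get
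\[
D_{A*B}\ge D_A(1-p_B)^2+D_B(1-p'_A)^2,\qquad
\gamma_{A*B}=\gamma_A(1-p_B)+\gamma_B(1-p'_A).
\]
The induction hypothesis and H\"older's inequality give
\[
\gamma_{A*B}\le(32D_{A*B})^{1/66}\Big[p_A(1-p_B)^{64/65}+p_B(1-p'_A)^{64/65}\Big]^{65/66}.
\]
The bracket is at most $p_A+p_B-\frac{64}{65}\big(1+\frac1{64}\big)p_Ap_B=p_{A*B}$. This proves (\ref{eq:low}), and Theorem~\ref{th:main} follows with $K=\max(66,4/\epsilon)$.
\end{proof}

\section{Noisy boundaries and the block model}\label{sec:appl}

In this section labels are random, and expectations include them and, where it is random, the tree. Let $m_d$ be the posterior mean of $\sigma_o$ given the labelled tree and the types at level $d$, and let $x_d=\EE m_d^2$. Reconstruction is feasible when $\inf_dx_d>0$.

Let $\tilde m_d$ be the posterior mean when each type at level $d$ is seen only through an extra pendant edge. The parameters of these edges are known and i.i.d., with mean square $\alpha\in(0,1]$. This covers flipping each type with probability $(1-\sqrt\alpha)/2$, revealing each type with probability $\alpha$, and any other symmetric noise. Let $N_d$ be the number of nodes at level $d$ in the cluster of the root, when edges are open with probability $\eta$.

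\begin{theorem}\label{th:noise}
\begin{enumerate}
\item Fix any infinite locally finite tree, and let $0<\eta<1$. Reconstruction is feasible if and only if the cluster of the root is infinite with positive probability. For any sequence $\alpha=\alpha_d$,
\[
\EE(m_d-\tilde m_d)^2\to0\quad\Longleftrightarrow\quad\EE\big[(1-\alpha_d)^{N_d};\,N_d>0\big]\to0 .
\]
Both conditions hold for every constant $\alpha>0$.
\item Take the Galton--Watson tree with offspring law $\mathrm{Poi}((a+b)/2)$, and let $\tau>1$. Put $q=\lim_dx_d$, and let $\tau_*<1$ solve $\tau_*e^{-\tau_*}=\tau e^{-\tau}$. Then $q>0$ and
\[
x_d-q\le K\tau_*^{d/K},\qquad \liminf_{d\to\infty}(x_d-q)^{1/d}\ge\tau_*^{K},\qquad
\EE(m_d-\tilde m_d)^2\le K(\alpha\tau^d)^{-1/K}.
\]
Moreover, $\EE(m_d-\tilde m_d)^2\to0$ if and only if $\alpha_d\tau^d\to\infty$.
\end{enumerate}
\end{theorem}

The feasibility criterion is the known case $S'=\emptyset$. It recovers the threshold of \cite{HLM}, because the critical probability of a tree is the inverse of its branching number \cite{L90}. (The statement in \cite{HLM} uses the growth rate. The two agree on Galton--Watson trees, but in general the branching number is needed.) The rest of part 1 extends the noise-irrelevance theorem of \cite{YP} to every tree and to noise that grows with the depth.

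As $\tau\downarrow1$ we have $\log(1/\tau_*)\sim\tau-1$. Part 2 therefore shows that near the threshold the exponential rate of convergence has exact order $\tau-1$, uniformly over all label laws.

\begin{proof}
Let $S'$ consist of the pendant nodes, and let $S$ consist of $S'$ and level $d$. The averaged percolation quantities are
\[
p_d=\PP(N_d>0),\qquad\gamma_d=\EE[(1-\alpha)^{N_d};\,N_d>0].
\]
Theorem~\ref{th:main} gives the stated equivalence. Applied with the empty set in place of $S'$, it gives $p_d/K\le x_d\le Kp_d$, hence the feasibility criterion.

For constant $\alpha$, choose $c\in(0,1]$ with $1-\alpha\eta=(1-\eta)^c$. Let $M$ be the total number of children of the cluster's nodes at level $d-1$. By Jensen's inequality,
\[
\gamma_d\le\EE[(1-\alpha\eta)^M;\,N_{d-1}>0]\le\big(\EE[(1-\eta)^M;\,N_{d-1}>0]\big)^c=(p_{d-1}-p_d)^c\to0 .
\]

In part 2, let $F(u)=1-e^{-\tau u}$, with iterates $F^d$. Then $p_d=F^d(1)$ decreases to the positive fixed point $p_\infty$, so $q>0$. We have $F'(p_\infty)=\tau_*$. Hence $(p_d-p_\infty)^{1/d}\to\tau_*$, and $p_d-p_\infty\le\tau_*^d$ by concavity. Apply Theorem~\ref{th:main} with $S'$ equal to level $d'$ and $S$ to the union of levels $d$ and $d'$, and let $d'\to\infty$. This gives both bounds on $x_d-q$.

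Next, $\gamma_d=F^d(1)-F^d(\alpha)$. The map $v\mapsto1/F(1/v)$ has derivative $\tau^{-1}(w/\sinh w)^2\le\tau^{-1}$, where $w=\tau/(2v)$. Therefore
\begin{equation}\label{eq:contr}
F^d(1)-F^d(\alpha)\le\frac1{F^d(\alpha)}-\frac1{F^d(1)}\le\frac1{\alpha\tau^d},
\end{equation}
which gives the third bound. Finally, suppose that $\alpha_d\tau^d$ is bounded along a subsequence. For a large fixed $k$ we then have $F^{d-k}(\alpha_d)\le\alpha_d\tau^{d-k}\le p_\infty/2$. So $\gamma_d\ge p_\infty-F^k(p_\infty/2)>0$ along the subsequence, and the lower bound of Theorem~\ref{th:main} applies.
\end{proof}

Exponential convergence on the tree leads to a quantitative form of the conjecture of \cite{HLM}. Let $G$ be the labelled graph of the block model. Types can be recovered only up to a global sign, so we measure accuracy on pairs of nodes.

\begin{theorem}\label{th:sbm}
If $\tau>1$, there is $c=c(a,b,\mu,\nu)>0$ such that
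\[
R_n:=\EE\big[\EE(\sigma_1\sigma_2\mid G)^2\big]=q^2+O(n^{-c}).
\]
\end{theorem}

\begin{proof}
Below, $c>0$ may decrease from line to line. Take $d=\lfloor c_0\log n\rfloor$, with $c_0$ so small that a ball of radius $d$ has expected size $O(n^{1/20})$. Outside an event of probability $O(n^{-1/20})$, the balls around $1$ and $2$ have at most $n^{1/10}$ nodes and $|\sum_i\sigma_i|\le n^{3/5}$.

Explore the two balls breadth first, as in \cite{MNS15}. Each binomial offspring law is within $O(n^{-2/5})$ of its Poisson limit in total variation, and an additional edge among explored nodes has probability $O(n^{-4/5})$. So the balls, with their types and labels, can be coupled with two independent Poisson trees with error $O(n^{-1/20})$.

For the upper bound, reveal the types of all nodes at distance at least $d$ from $\{1,2\}$. The posterior of the remaining types is proportional to the product of the two tree posteriors and a factor from the non-edges. Each non-edge $ij$ contributes a constant times $\exp(c_n\sigma_i\sigma_j)$, with $c_n=O(1/n)$. On the good event the whole factor is therefore constant up to $1+O(n^{-3/10})$. By Theorem~\ref{th:noise},
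\[
R_n\le x_d^2+O(n^{-1/20})\le q^2+O(n^{-c}).
\]

For the lower bound we reveal a few types, and then remove them by an entropy argument in the style of \cite{Mon}. Select each node with probability $\alpha=\tau^{-d/2}$, and let $\Sigma$ be the types of the selected nodes. Let $Y_{ij}$ be the outcome of the pair $ij$, that is, its label or the absence of a link. Let $G_t$ show each outcome other than $Y_{12}$ independently with probability $t$. We condition throughout on which nodes and pairs are chosen. Ordering the pairs by independent uniform times, the chain rule for mutual information gives
\[
\binom n2\int_0^1I(\Sigma;Y_{12}\mid G_t)\,dt=I(\Sigma;G)\le\alpha n\log2 .
\]
So $I(\Sigma;Y_{12}\mid G_t)=O(\sqrt\alpha/n)$ for some $t\in[1-\sqrt\alpha,1]$.

Let $V=\EE(\sigma_1\sigma_2\mid G_t)$ and $\hat V=\EE(\sigma_1\sigma_2\mid G_t,\Sigma)$. Given $G_t$, the outcome $Y_{12}$ equals $\ell$ with probability
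\[
\frac{a\mu(\ell)+b\nu(\ell)}{2n}\,\big(1+\theta(\ell)V\big).
\]
Given $(G_t,\Sigma)$, the same formula holds with $\hat V$. Relative entropy dominates squared Hellinger distance, so $I(\Sigma;Y_{12}\mid G_t)\ge\frac{\tau}{8n}\EE(\hat V-V)^2$. Hence
\[
R_n\ge\EE V^2\ge\EE\hat V^2-O(\sqrt\alpha).
\]

On the Poisson tree, retain each edge with probability $t$. Let $S$ be level $d$, and let $S'$ consist of its selected nodes that are joined to the root by retained edges. Let $\hat x$ be the mean of $x(S')$. Applying (\ref{eq:contr}) with $t\tau$ in place of $\tau$, the averaged $\gamma$ satisfies
\[
\gamma\le\tau_*^d+\big(p_\infty(\tau)-p_\infty(t\tau)\big)+\frac1{\alpha(t\tau)^d}=O(n^{-c}),
\]
because $p_\infty$ is a smooth function of $\tau>1$. Theorem~\ref{th:main} gives $\hat x\ge x_d-O(n^{-c})\ge q-O(n^{-c})$.

Compute $m_{S'}$ in each of the two balls of $G_t$, and let $\xi$ be the product of the two values, with $\xi=0$ if the balls are not disjoint trees. This is a function of $(G_t,\Sigma)$. By the coupling,
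\[
\EE\hat V^2\ge2\,\EE[\sigma_1\sigma_2\,\xi]-\EE\,\xi^2=\hat x^2+O(n^{-1/20}).
\]
Thus $R_n\ge q^2-O(n^{-c})$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

On a labelled tree, percolation determines the value of any additional set of observations up to universal powers. The reconstruction threshold, the irrelevance of boundary noise and the speed of convergence are all instances of this comparison.

The constant $K$ produced by our proof is very large. The examples of Section~\ref{sec:model} show that the exponents in (\ref{eq:main}) cannot be better than $2$ and $1/2$, and we do not know whether these values are attained. It would also be interesting to find a similar comparison for three communities, where the unlabelled threshold was recently determined \cite{OAI}.

\begin{thebibliography}{99}
\bibitem{AB} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.
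\bibitem{ACGP} E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. \emph{COLT}, 2021.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.
\bibitem{HLM} S. Heimlicher, M. Lelarge and L. Massouli\'e. Community detection in the labelled stochastic block model. arXiv:1209.2910.
\bibitem{JM} S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.} 32, 2004.
\bibitem{LMX} M. Lelarge, L. Massouli\'e and J. Xu. Reconstruction in the labeled stochastic block model. arXiv:1502.03365.
\bibitem{L90} R. Lyons. Random walks and percolation on trees. \emph{Ann. Probab.} 18, 1990.
\bibitem{L92} R. Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.} 20, 1992.
\bibitem{MP} A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory} 64, 2018.
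\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.} 19, 2008.
\bibitem{MNS15} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{MNS16} E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{OAI} OpenAI. The exact reconstruction threshold for the three-state symmetric channel. Preprint, github.com/openai/math, 2026.
\bibitem{PP} R. Pemantle and Y. Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Ann. Probab.} 38, 2010.
\bibitem{PR} Y. Peres and S. Roch. Reconstruction on trees: exponential moment bounds for linear estimators. \emph{Electron. Commun. Probab.} 16, 2011.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.
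\bibitem{SM} L. Stephan and L. Massouli\'e. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.
\bibitem{YP} Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. \emph{IEEE Trans. Inform. Theory} 70, 2024.
\end{thebibliography}

\end{document}
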